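# Locating the Maximum of a Stationary Gaussian Field by Sequential Search

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Consider a stationary Gaussian field on a cube of $N$ sites in $\mathbb Z^d$. The number of sequential observations needed to locate its maximum is determined in three regimes. If the correlation is positive and decays like $\exp(-\|x\|^\alpha)$, and the spectral density has no zeros, the best success probability converges to the largest fraction of space that balls of a given density can cover. That of Thompson sampling converges to the fraction covered by random sequential adsorption. If the correlation is of order $|x|^{-\beta}$, then, under bounds on the spectral density, the number of observations is found up to a constant factor and has a phase transition at $\beta=d/2$. If the correlation merely tends to zero and the spectral measure has local dimensions, the number is $N^{\gamma^*+o(1)}$, with $\gamma^*$ given explicitly by those dimensions. The last result comes from a criterion that holds for all weakly correlated Gaussian vectors with standard coordinates.**

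## I. Introduction

Let $(X_i: i\in\mathbb Z^d)$ be a stationary Gaussian field with mean zero, variance one and $EX_iX_j=\rho(i-j)$, where $\rho(x)\to0$ as $x\to\infty$. Put $\Lambda=\{1,\dots,n\}^d$, $N=n^d$ and $L=\log N$. The field is fixed and $n$ tends to infinity. Write $X^*$ for the largest value on $\Lambda$, and $i^*$ for the almost surely unique site where it occurs.

A strategy observes the field exactly at sites $U_1,\dots,U_M$ of $\Lambda$. It chooses each site from the earlier observations and from independent randomness, and it *succeeds* if one of the sites is $i^*$. Let $p_N(M)$ be the largest possible probability of success.

Hajek [1] treated the Markov sequence $d=1$, $\rho(x)=a^{|x|}$. He proved that $p_N(M)\to r$ if $M\sim rN\log(1/a)/\log\log N$ and $0<r<1$. He suggested that results for other processes could set absolute limits on the optimization of costly functions with many local maxima, and could rate particular strategies. We give results of both kinds, in every dimension and with no Markov property.

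We begin with rapidly decaying correlations. Fix a norm $\|\cdot\|$ on $\mathbb R^d$ whose unit ball has volume $b$. Consider the largest fraction of $[0,\ell]^d$ that can be covered by $\lfloor\lambda\ell^d/b\rfloor$ unit balls centered in it. Let $F(\lambda)$ be its limit as $\ell\to\infty$, which exists because a configuration can be repeated periodically.

Balls can also be placed by *random sequential adsorption*. Drops fall on $\mathbb R^d$ as a Poisson process of rate $1/b$ per unit volume. A drop is accepted unless it lands within distance one of an earlier accepted drop. Let $\varphi(t)$ be the probability that the origin is within distance one of a drop accepted by time $t$. The accepted drops then have intensity $\lambda(t)/b$, where $\lambda(t)=\int_0^t(1-\varphi)$. The function $\lambda(t)$ is strictly increasing and bounded, so $\varphi(t)\to1$. Define $F_{\rm seq}(\lambda(t))=\varphi(t)$, and $F_{\rm seq}(\lambda)=1$ for $\lambda\ge\lambda(\infty)$.

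*Thompson sampling* is the following strategy. At each step, draw a field from the conditional distribution given the data, and observe the unobserved site at which the drawn field is largest.

*Theorem 1:* Suppose that $\rho$ is positive, that $-\log\rho(x)\sim\|x\|^\alpha$ for some $\alpha>0$, and that the spectral density is bounded away from zero. Fix $\lambda>0$, and let

$$R=\left(\tfrac12\log\log N\right)^{1/\alpha},\qquad M\sim\frac{\lambda N}{bR^d}.$$

Then a) $p_N(M)\to F(\lambda)$, and b) the success probability of Thompson sampling with $M$ observations tends to $F_{\rm seq}(\lambda)$.

The theorem covers the Matérn and squared exponential correlations sampled on a lattice. For $d=1$ we have $F(\lambda)=\min(\lambda,1)$, which gives Hajek's theorem.

In general, $F(\lambda)=\lambda$ if and only if $\lambda$ is at most the optimal packing density of the ball, and $F(\lambda)=1$ if and only if $\lambda$ is at least its optimal covering density (see Section V). Thus finding where Hajek's linear law ends is equivalent to the sphere packing problem. For the Euclidean norm it ends at success probability $\pi/\sqrt{12}$ in the plane, and at $\pi/\sqrt{18}$ in space [2], [3]. In the plane, Fejes Tóth's moment theorem [2] gives the whole curve: $F(\lambda)$ is the fraction of a regular hexagon covered by the concentric disk of $\lambda$ times its area.

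For $d=1$, $\lambda(\infty)$ is twice Rényi's parking constant [4]. So, to succeed with probability tending to one on the line, Thompson sampling needs $1.495\ldots$ times as many observations as the best strategy.

Slower decay permits much larger savings.

*Theorem 2:* Suppose that $\rho(x)$ lies between two positive multiples of $(1+|x|)^{-\beta}$, where $\beta>0$, and that the field has a spectral density $f$ bounded away from zero. If $\beta\le d/2$, suppose also that $f(\omega)=O(|\omega|^{\beta-d})$ on $[-\pi,\pi]^d$. Let

$$M_0=\begin{cases}N/(\log N)^{d/(2\beta)},&\beta>d/2,\\ N/(\log N\,\log\log N),&\beta=d/2,\\ N/(\log N)^{(d-\beta)/\beta},&\beta<d/2.\end{cases}$$

Then $p_N(M)\to0$ if $M/M_0\to0$, and $p_N(M)\to1$ if $M/M_0\to\infty$.

The Gaussian free field in dimension $d\ge3$ has $\beta=d-2$, so its critical dimension for search is four. For fractional Gaussian noise the transition is at Hurst index $3/4$.

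The third theorem does not require stationarity. Consider a sequence of Gaussian vectors $(X_1,\dots,X_N)$ with standard coordinates and covariance matrices $K$, breaking ties for $i^*$ by index. Call the sequence *weakly correlated* if, for every $t>0$,

$$\max_i|\{j:K_{ij}>t\}|=N^{o(1)}.$$

Define

$$\sigma_i^2(M)=\left[K(I+MK/N)^{-1}\right]_{ii}.$$

This is the conditional variance of $X_i$ when every coordinate is observed in independent Gaussian noise of variance $N/M$.

*Theorem 3:* Consider a weakly correlated sequence. Fix $0<\gamma<1$ and $\epsilon>0$, and write $\sigma_i^2=\sigma_i^2(N^\gamma)$.

a) A two-phase strategy with at most $N^{\gamma+\epsilon}$ observations satisfies $P[\text{failure},\ \sigma_{i^*}^2\le\gamma-\epsilon]\to0$.

b) Every strategy with at most $N^{\gamma-\epsilon}$ observations satisfies $P[\text{success},\ \sigma_{i^*}^2\ge\gamma+\epsilon]\to0$. This holds even if observations may be arbitrary linear combinations of the $X_j$.

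The cost of search is therefore found by solving $\sigma^2(M)=\log M/\log N$. For stationary fields the solution is explicit.

*Corollary:* Suppose that $\rho(x)\to0$, and that the spectral measure $\mu$ has a local dimension

$$D(\omega)=\lim_{r\to0}\frac{\log\mu(B(\omega,r))}{\log r}$$

at $\mu$-almost every $\omega$. Let

$$\gamma^*=\inf\{\gamma\ge0:\ \mu(D>\gamma d)\le\gamma\}.$$

Then $p_N(N^\gamma)\to1$ for $\gamma>\gamma^*$, and $p_N(N^\gamma)\to0$ for $0<\gamma<\gamma^*$.

If $D$ is constant, the cost is $n^{D+o(1)}$. For example, take a random wave in $d\ge2$, whose spectral measure is uniform on a sphere. It has $\gamma^*=1-1/d$. If a fraction $s$ of its variance is replaced by white noise, then $\gamma^*=\max(1-1/d,s)$.

One heuristic explains all three theorems. Observations that account for a fraction $v$ of the variance at each site leave about $N^{1-v}$ plausible candidates for $i^*$. In Theorems 1 and 2, the main expense is raising $v$ to order $1/\log N$. In Theorem 3, it is raising $v$ until the candidates are few enough to inspect.

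The closest earlier work is [1]. Section II-A adapts its two-phase strategy, and Lemma 4 uses its comparison of the observed and unobserved maxima. Other work concerns the random walk and Brownian motion [5], [6], or regret on a fixed domain [7], [8]. For large domains, Wüthrich, Schölkopf and Krause [9] bound the fraction of the expected maximum that can be attained, uniformly over covariances. We know of no earlier determination of the cost of locating the maximum for the classes above. Borrowed techniques are credited where they are used.

All our results concern exact observations on a discrete set. Theorem 3 and the Corollary determine only exponents. We expect that $p_N(\lambda M_0)$ has a limit in Theorem 2 for the free field, but we do not prove this.

## II. The Positive Half

Let $Q(z)$ be the probability that a standard Gaussian variable exceeds $z$. For $s>0$, define $u(s)$ by $NQ(u(s))=s$, so that $u(s)\sim\sqrt{2L}$ for fixed $s$. The letters $c$ and $C$ denote positive constants depending only on the field. Inequalities are asserted for $N$ sufficiently large.

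All our strategies discard sites by the following test.

*Lemma 1:* Let $T$ and $X_i$ be jointly Gaussian standard variables with correlation at least $r\ge0$. For $u,z\ge0$,

$$P[X_i\ge u,\ T<ru-z]\le Q(u)Q(z).$$

*Proof:* Write $T=r'X_i+Z$, where $r'\ge r$ and $Z$ is independent of $X_i$ with variance at most one. The event forces $Z<-z$. $\square$

We also need Berman's theorem [10] in a form that tolerates perturbations. Its hypothesis on $\rho$ holds in Theorems 1 and 2.

*Lemma 2:* Suppose $\rho(x)\log|x|\to0$, and let $\eta_N\to0$. Let $G\subset\Lambda$ be the disjoint union of $G_1$ and $G_2$, and let $(Z_i:i\in G)$ be Gaussian with

$$|EZ_i|\le\eta_NL^{-1/2},\qquad|\operatorname{cov}(Z_i,Z_j)-\rho(i-j)|\le\eta_N/L.\tag{2.1}$$

For fixed $s,t>0$, uniformly in $G_1$, $G_2$ and $Z$,

$$P\Big[\max_{G_1}Z\le u(s),\ \max_{G_2}Z\le u(t)\Big]=e^{-(s|G_1|+t|G_2|)/N}+o(1).\tag{2.2}$$

If $|G|/N$ is bounded away from zero, the location of the maximum of $Z$ is within $o(1)$ of uniform on $G$ in total variation.

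*Proof:* Standardizing the $Z_i$ moves each level by $o(L^{-1/2})$. This changes its tail probability by a factor $1+o(1)$, so (2.2) would hold if the variables were independent.

The correlations $r_{ij}$, $i\ne j$, are bounded in absolute value by some $\bar r<1$. By the normal comparison lemma [11, Theorem 4.2.1], the error made by assuming independence is at most

$$C\sum_{i\ne j}|r_{ij}|\exp\big(-u^2/(1+|r_{ij}|)\big),$$

where $u$ is the smallest standardized level. Here $e^{-u^2}=O(L/N^2)$. Fix $0<\kappa<(1-\bar r)/(1+\bar r)$. The pairs with $|i-j|^d\le N^\kappa$ contribute

$$O\big(N^{1+\kappa}(L/N^2)^{1/(1+\bar r)}\big)=o(1).$$

The other pairs have $r_{ij}=o(1/L)$, and contribute $N^2\cdot o(1/L)\cdot O(L/N^2)=o(1)$. This proves (2.2).

By (2.2), the variables $NQ(\max_{G_k}Z)$, $k=1,2$, are asymptotically independent and exponential with rates $|G_k|/N$. Hence the maximum lies in $G_1$ with probability $|G_1|/|G|+o(1)$, uniformly in $G_1$. $\square$

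In particular, $P[X^*<u(s)]\to e^{-s}$, and $i^*$ is asymptotically uniform on $\Lambda$.

### A. Theorem 1a)

Distances here are in the norm $\|\cdot\|$. Fix a small $\epsilon>0$ and a large $s$. Call a site $i\in\Lambda$ *high* if $X_i\ge u(s)$. There is a $\kappa>0$ such that $\rho(x)\ge L^{\kappa-1/2}$ whenever $\|x\|\le(1-\epsilon)R$. Put $y=L^\kappa/2$. By Lemma 1 and a union bound,

$$P[X_j<y\text{ for some }j\text{ within }(1-\epsilon)R\text{ of a high site}]\le CsR^dQ(y)\to0.\tag{2.3}$$

Also,

$$E\,|\{i\in\Lambda:X_j\ge y\text{ for some }j\text{ within }R\text{ of }i\}|\le CNR^dQ(y)=o(M).\tag{2.4}$$

Take an optimal configuration in the definition of $F(\lambda)$ with $\ell=n/R$. Scale it by $R$, round the centers to sites of $\Lambda$, and delete a fraction $\epsilon$ of them. At least $(F(\lambda)-O(\epsilon))N$ sites lie within $(1-\epsilon)R$ of a remaining center.

In the first phase, observe these centers. In the second, observe all sites within $R$ of a center whose value is at least $y$. By (2.4), the budget suffices with probability tending to one. By (2.3) and Lemma 2, the success probability is at least $F(\lambda)-O(\epsilon)-e^{-s}-o(1)$. Hence $\liminf p_N(M)\ge F(\lambda)$.

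### B. Theorem 2

We use many phases of increasing precision, in the spirit of distilled sensing [12]. Fix a large $s$ and then a large $A$. Let $A_k=2^kA$ for $0\le k\le k^*=\lfloor\log_2L'\rfloor$, where $L'=\log L$.

Phase $k$ uses three lengths $h_k\le\ell'_k\le\ell_k$. They are the following numbers, rounded down to powers of two.

| | $h_k$ | $\ell'_k$ | $\ell_k$ |
|---|---|---|---|
| $\beta>d/2$ | $\ell_k$ | $\ell_k$ | $(L/A_k)^{1/(2\beta)}$ |
| $\beta=d/2$ | $\big(LL'/(2^kA_k)\big)^{1/d}$ | $\ell_{k+1}$ | $(LL')^{1/d}L^{2^{-k}/(2d)}$ |
| $\beta<d/2$ | $\ell_k^{1-\beta/d}$ | $\ell_k$ | $(L/A_k)^{1/\beta}$ |

In each case $\ell_{k+1}\le\ell'_k$. A *cell* is a dyadic cube of sites. Initially, the cells of side $\ell_0$ contained in $\Lambda$ are active. The other $O(N\ell_0/n)=o(M_0)$ sites of $\Lambda$ are simply observed.

In phase $k$, observe the grid $B\cap h_k\mathbb Z^d$ in each active cell $B$ of side $\ell_k$. For each cell $B'\subset B$ of side $\ell'_k$, let $T(B')$ be the sum

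$$\sum_{j\in B\cap h_k\mathbb Z^d}w_jX_j,\qquad w_j=(\ell'_k+\operatorname{dist}(j,B'))^{-\beta},$$

divided by its standard deviation. We claim that

$$\operatorname{corr}(T(B'),X_i)\ge(c_1A_k/L)^{1/2}\qquad\text{for all }i\in B',\tag{2.5}$$

where $c_1>0$ does not depend on $A$ or $k$.

Since $\rho(i-j)\ge cw_j$, the covariance of the sum with $X_i$ is at least $c\sum w_j^2$. Its variance is at most $\sum w_j^2$ times the largest row sum of the covariance matrix of the grid. That row sum is one if $\beta>d/2$. Otherwise it is at most $1+Ch_k^{-d}\ell_k^{d-\beta}$, which is bounded for the lengths in the table. So it suffices to show that $\sum w_j^2\ge cA_k/L$.

If $\beta\ne d/2$, then $\sum w_j^2=(\ell_k/h_k)^d\ell_k^{-2\beta}\ge cA_k/L$. If $\beta=d/2$, consider the nested cells from $B'$ up to $B$. The one of side $r$ adds at least $\frac12(r/h_k)^d$ grid points, each with $w_j^2\ge cr^{-d}$. Therefore

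$$\sum w_j^2\ge ch_k^{-d}\big(1+\log_2(\ell_k/\ell_{k+1})\big)\ge ch_k^{-d}2^{-k}L'\ge cA_k/L.$$

This proves (2.5).

Let $z_k=\frac12(c_1A_k)^{1/2}$. Keep $B'$ and its subcells active if $T(B')\ge z_k$, and discard them otherwise. After phase $k^*$, observe all active sites.

A given site survives phase $k$ with probability at most $Q(z_k)$. The table gives $Nh_k^{-d}\le CA_k^CM_0$. So the expected number of observations is at most

$$CM_0\Big(A^C+\sum_{k\ge0}A_{k+1}^CQ(z_k)\Big)+NQ(z_{k^*})+o(M_0).$$

Since $Q(z_{k^*})\le L^{-c_1A/16}$, this is $O(M_0)$ when $A$ is large enough. If $M/M_0\to\infty$, the budget is therefore exceeded with probability $o(1)$.

By (2.5) and Lemma 1 with $u=u(s)$, the failure probability is at most

$$e^{-s}+s\sum_{k\ge0}Q(z_k)+o(1).$$

This is as small as we wish, so $p_N(M)\to1$.

### C. Theorem 3a)

For fixed $t>0$, a greedy choice gives $N^{1-o(1)}$ coordinates with pairwise correlations at most $t$. By Slepian's inequality, their maximum is stochastically at least that of variables with common correlation $t$. The latter maximum is $(1+o(1))\sqrt{2(1-t)L}$ in probability. Since $t$ is arbitrary, there is a level $u\le\sqrt{2L}$ such that

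$$P[X^*\ge u]\to1,\qquad Q(u)\le e^{-u^2/2}=N^{-1+o(1)}.\tag{2.6}$$

Call a set of sites *negligible* if it is independent of $X$ and has expected size at most $N^{1-\kappa}$ for some fixed $\kappa>0$. By (2.6), a negligible set contains $i^*$ with probability $o(1)$.

Let $M=N^\gamma$. In the first phase, observe $m=\lfloor MN^\epsilon/2\rfloor$ independent uniform sites $U_1,\dots,U_m$. We bound the prediction error by a Monte Carlo argument familiar from approximation theory [13].

By the interpretation of $\sigma_i^2$ as a conditional variance,

$$\sigma_i^2=\min_{a\in\mathbb R^N}\Big\{E\Big(X_i-\sum_ja_jX_j\Big)^2+\frac NM|a|^2\Big\}.\tag{2.7}$$

The minimizer has $|a|^2\le M/N$. Averaging over both $X$ and the sites,

$$E\Big(\frac Nm\sum_{l=1}^ma_{U_l}X_{U_l}-\sum_ja_jX_j\Big)^2\le\frac{N|a|^2}{m}\le\frac Mm.$$

By Markov's inequality, for all $i$ outside a negligible set, the conditional standard deviation of $X_i$ after the first phase is at most $\sigma_i+1/L$. If also $\sigma_i^2\le\gamma-\epsilon$, the conditional variance is at most $\gamma$.

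For each $i$ with conditional variance at most $\gamma$, let $T_i$ be the conditional mean of $X_i$, standardized given the first-phase sites. Its correlation with $X_i$ is at least $r=\sqrt{1-\gamma}$. Put $t=\min(\epsilon/4,r/2)$. In the second phase, observe those $i$ with $T_i\ge(r-t)u$.

Their expected number is at most $NQ((r-t)u)\le N^{\gamma+2t+o(1)}=o(m)$. By Lemma 1, the test rejects some site with $X_i\ge u$ with probability at most $NQ(u)Q(tu)\le N^{-t^2+o(1)}$. This proves Theorem 3a).

## III. The Negative Half

For Theorems 1 and 2 we use two facts. Sites at which the observations explain only $o(1/L)$ of the variance produce extremes as if nothing had been observed. Also, the explained variance depends only on the set of observed sites, so it can be bounded without regard to how that set was chosen. Theorem 3 needs a further argument, because there a fixed fraction of the variance may be explained everywhere.

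Let $v_O(i)$ be the variance of $E[X_i\mid X_j,\ j\in O]$ for a fixed set $O$. Given a strategy, let $\mathcal F_k$ be generated by its independent randomness and its first $k$ observations. Put

$$m_k(i)=E[X_i\mid\mathcal F_k],\qquad v_k(i)=v_{\{U_1,\dots,U_k\}}(i).$$

Note that $v_{k+1}(i)$ is $\mathcal F_k$-measurable. By induction on $k$, the law of $X$ given $\mathcal F_k$ is the Gaussian law obtained by treating the sites as fixed. By the Cauchy–Schwarz inequality, its covariance at $(i,j)$ differs from $\rho(i-j)$ by at most $(v_k(i)v_k(j))^{1/2}$.

*Lemma 3:* Let $\eta_N\to0$, and let $\tau$ be a bounded stopping time with $v_\tau(i)\le\eta_N^4/L$. Then

$$P\Big[\max_{k\le\tau}|m_k(i)|>\eta_NL^{-1/2}\Big]\le\eta_N^2.\tag{3.1}$$

Moreover, for fixed $s$, uniformly in $i$, $\tau$ and $W\in\mathcal F_\tau$,

$$P[W,\ X_i\ge u(s)]=\frac sN\big(P[W]+o(1)\big).\tag{3.2}$$

*Proof:* We have $Em_\tau(i)^2=Ev_\tau(i)$, so (3.1) is Doob's maximal inequality. The ratio

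$$\frac{P[X_i\ge u(s)\mid\mathcal F_\tau]}{Q(u(s))}=\frac1{Q(u(s))}\,Q\bigg(\frac{u(s)-m_\tau(i)}{\sqrt{1-v_\tau(i)}}\bigg)$$

tends to one in probability by (3.1). It is nonnegative with mean one, so it tends to one in $L^1$. This gives (3.2). $\square$

*Lemma 4:* Suppose $\rho(x)\log|x|\to0$. Let $\delta_N=o(1/L)$ be positive. Suppose that for all sets $O$ of at most $M$ sites,

$$|\{i\in\Lambda:v_O(i)>\delta_N\}|\le(r_0+o(1))N.$$

Then $\limsup p_N(M)\le r_0$.

*Proof:* We may assume $r_0<1$. Fix $r\in(r_0,1)$ and a strategy, and put $\eta_N=(\delta_NL)^{1/4}$. For each $i$, the last $k\le M$ with $v_k(i)\le\delta_N$ is a stopping time. Hence, by (3.1), with probability tending to one there is an $\mathcal F_M$-measurable set $G$ of $\lceil(1-r)N\rceil$ sites on which

$$v_M(i)\le\delta_N,\qquad|m_M(i)|\le\eta_NL^{-1/2}.$$

This set is disjoint from the observed set $O$. Given $\mathcal F_M$, the field on $G$ satisfies (2.1).

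Write $\xi_H=NQ(\max_HX)$ for a set $H$. By Lemma 2, $\xi_\Lambda$ is asymptotically exponential with rate one. Given $\mathcal F_M$, $\xi_G$ is asymptotically exponential with rate $1-r$. Since $\xi_\Lambda\le\min(\xi_O,\xi_G)$,

$$e^{-s}\le P[\xi_O>s]\,e^{-(1-r)s}+o(1).\tag{3.3}$$

Thus $P[\xi_O\le s]\le1-e^{-rs}+o(1)$, and

$$\begin{aligned}P[\text{success}]&\le P[\xi_O<\xi_G]+o(1)\\&=\int_0^\infty(1-r)e^{-(1-r)s}P[\xi_O\le s]\,ds+o(1)\le r+o(1).\end{aligned}\tag{3.4}$$

Let $r$ decrease to $r_0$. $\square$

If the spectral density is bounded away from zero, so are the eigenvalues of every finite covariance matrix of the field. For any $Y$ jointly Gaussian with the field, it follows that

$$\operatorname{var}E[Y\mid X_j,\ j\in O]\le C\sum_{j\in O}\operatorname{cov}(Y,X_j)^2.\tag{3.5}$$

This inequality takes the place of the Markov property.

### A. Theorem 1a)

If $i$ is farther than $(1+\epsilon)R$ from $O$, then (3.5) gives

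$$v_O(i)\le C\sum_{\|x\|>(1+\epsilon)R}\rho(x)^2\le L^{-(1+\epsilon)^\alpha+o(1)}=o(1/L).\tag{3.6}$$

When $|O|\le M$, the other sites number at most $(F(\lambda)+O(\epsilon)+o(1))N$. Lemma 4 gives $\limsup p_N(M)\le F(\lambda)$, and Theorem 1a) is proved.

### B. Theorem 2

Let $|O|\le M=o(M_0)$. We show that, after $o(N)$ sites are removed, the sum of $v_O(i)$ over the remaining sites is $o(N/L)$, uniformly in $O$. Markov's inequality then gives the hypothesis of Lemma 4 with $r_0=0$.

If $\beta>d/2$, let $r=L^{1/(2\beta)}$. At most $CMr^d=o(N)$ sites are within $r$ of $O$. By (3.5), the sum over the other sites is at most

$$CM\sum_{|x|>r}\rho(x)^2\le CMr^{d-2\beta}=o(N/L).$$

If $\beta\le d/2$, let $r\ge2$, and split the field into its components with frequencies $|\omega|\le1/r$ and $|\omega|>1/r$. The first has variance at most $Cr^{-\beta}$. Apply (3.5) and Parseval's identity to the second. This yields

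$$\frac1N\sum_{i\in\Lambda}v_O(i)\le Cr^{-\beta}+\frac{CM}N\int_{|\omega|>1/r}f(\omega)^2\,d\omega.$$

For $\beta<d/2$ the integral is $O(r^{d-2\beta})$. Taking $r^{d-\beta}=N/M$ gives the bound $C(M/N)^{\beta/(d-\beta)}=o(1/L)$. For $\beta=d/2$ the integral is $O(\log r)$, and taking $r^\beta=L^2$ again gives $o(1/L)$. Theorem 2 is proved.

### C. Theorem 3b)

Let $M=N^\gamma$, and let the strategy make $m\le MN^{-\epsilon}$ observations. Give it, free of charge, all coordinates in independent noise of variance $N/M$. Let $\mathcal F_0$ include these data. We will show that the remaining candidates point in too many directions for $m$ further observations to examine.

Write $X_i=Y_i+Z_i$, where $Y_i=E[X_i\mid\mathcal F_0]$. The vector $Z$ is independent of $\mathcal F_0$, and its covariance $\Sigma=K(I+MK/N)^{-1}$ has norm at most $N/M$. Hence

$$\sum_{i,j}\Sigma_{ij}^2\le\frac NM\operatorname{tr}\Sigma\le\frac{N^2}M.\tag{3.7}$$

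Represent $Z_i=\langle g,\psi_i\rangle$, with $g$ a standard Gaussian vector. Given $\mathcal F_0$, the observations amount to measurements of $g$ along at most $m$ sequentially chosen orthonormal directions. Let $\Pi$ be the projection on their span.

Let $H=\{i:\sigma_i^2\ge\gamma+\epsilon\}$, and let $S_i$ be the event that $X_i$ is observed. Define $dP_i=\exp(uX_i-u^2/2)\,dP$, with $u$ as in (2.6). Then $P[S_i,\ X_i\ge u]\le e^{-u^2/2}P_i[S_i]$. So it suffices to prove, for some fixed $\kappa>0$, that

$$\frac1N\sum_{i\in H}P_i[S_i]\le N^{-\kappa}.\tag{3.8}$$

Fix $i\in H$. The density of $P_i$ on $\mathcal F_0$ is

$$W_i=\exp\big(uY_i-u^2(1-\sigma_i^2)/2\big).$$

Under $P_i$, $\log W_i$ is Gaussian with mean at most $(1-\gamma-\epsilon)L$ and variance at most $2L$. Therefore

$$P_i[W_i>N/M]\le N^{-\epsilon^2/4}.\tag{3.9}$$

Let $w_i=W_i\mathbf 1\{W_i\le N/M\}$.

We next use the change of measure that is standard in adaptive sensing [14]. Given $\mathcal F_0$, passing from $P$ to $P_i$ shifts $g$ by $u\psi_i$. By the chain rule, the relative entropy of the observations under $P$ with respect to $P_i$ is $u^2q_i/2$, where

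$$q_i=E\big[|\Pi\psi_i|^2\bigm|\mathcal F_0\big].$$

On $S_i$ we have $|\Pi\psi_i|^2=\sigma_i^2\ge\epsilon$, so $P[S_i\mid\mathcal F_0]\le q_i/\epsilon$. Pinsker's inequality gives

$$P_i[S_i\mid\mathcal F_0]\le q_i/\epsilon+\tfrac12u\sqrt{q_i}\le u\sqrt{q_i}.$$

Put $\Gamma=N^{-1}\sum_{i\in H}w_i\psi_i\psi_i^{\mathsf T}$. Using (3.9), $Ew_i\le1$ and the Cauchy–Schwarz inequality,

$$\begin{aligned}\frac1N\sum_{i\in H}P_i[S_i]&\le N^{-\epsilon^2/4}+u\,(E\operatorname{tr}\Pi\Gamma)^{1/2}\\&\le N^{-\epsilon^2/4}+u\,(mE\operatorname{tr}\Gamma^2)^{1/4}.\end{aligned}\tag{3.10}$$

The last expression no longer involves the strategy.

We have $E\operatorname{tr}\Gamma^2=N^{-2}\sum_{i,j\in H}E[w_iw_j]\Sigma_{ij}^2$. Since $\operatorname{cov}(Y_i,Y_j)=\operatorname{cov}(Y_i,X_j)$,

$$E[w_iw_j]\le\min\big\{N/M,\ \exp(u^2\operatorname{cov}(Y_i,X_j))\big\}.\tag{3.11}$$

Let $t=\epsilon/4$ and $J_i=\{j:\operatorname{cov}(Y_i,X_j)>t\}$. By the Cauchy–Schwarz inequality and weak correlation,

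$$t^2|J_i|^2\le\operatorname{var}\sum_{j\in J_i}X_j\le|J_i|\big(N^{o(1)}+t^2|J_i|/2\big).$$

Thus $|J_i|\le N^{o(1)}$, uniformly in $i$. Use the first bound in (3.11) for $j\in J_i$. For the other $j$, use the second bound together with (3.7). The result is

$$E\operatorname{tr}\Gamma^2\le(N^{o(1)}+N^{2t})/M.$$

So $mE\operatorname{tr}\Gamma^2\le2N^{-\epsilon/2}$, and (3.10) gives (3.8). Theorem 3 is proved.

## IV. Thompson Sampling

Assume the hypotheses of Theorem 1, and run Thompson sampling for $2M$ steps. Let $\theta_k$ be the unobserved site with the largest true value after $k$ steps. Given the sites and values observed so far, $U_{k+1}$ and $\theta_k$ have the same law, which we call $\pi_k$. This identity is the usual starting point for analyzing the strategy [15].

Let $V_k$ be the set of sites farther than $R$ from all of $U_1,\dots,U_k$. Let $\Delta_k$ be the total variation distance between $\pi_k$ and the uniform law on $V_k$.

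*Lemma 5:* For every fixed $\zeta>0$,

$$\sum_{k<2M}E\big[\Delta_k\mathbf 1\{|V_k|\ge\zeta N\}\big]=o(M).$$

*Proof:* Fix a large $s$ and a small $\epsilon$, and define high sites and $y$ as in Section II-A. Let $G_k$ be the set of sites farther than $(1+\epsilon)R$ from $U_1,\dots,U_k$. By (3.6), there is a sequence $\eta_N\to0$ such that $v_k(i)\le\eta_N^4/L$ on $G_k$. Put

$$G'_k=\{i\in G_k:|m_k(i)|\le\eta_NL^{-1/2}\}.$$

Call $i$ *exceptional* if either of the following happens during the run:

- It belongs to $G_k\setminus G'_k$ for some $k$.
- It belongs to $G_k\setminus G_{k+1}$ for some $k$, and $\|i-U_{k+1}\|>(1-\epsilon)R$.

By (3.1), the expected number of sites of the first kind is $o(N)$. Those of the second kind lie in $2M$ thin shells, and number $O(\epsilon N)$. The same count shows that $|V_k\setminus G'_k|=O(\epsilon N)$ for all $k$, with probability tending to one.

Let $\tau_i$ be the last $k\le2M$ with $i\in G_k$. The event that $i$ is exceptional belongs to $\mathcal F_{\tau_i}$. By (3.2), the probability that some high site is exceptional is $O(s\epsilon)+o(1)$.

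Call a site *hot* at step $k$ if it is within $R$ of a site already observed to have value at least $y$. Combining the last bound with (2.3), outside an event of probability $O(s\epsilon)+o(1)$, every high site is at every step $k$ either hot or in $G'_k$.

The strategy never repeats a site. Therefore, by (2.4),

$$\sum_{k<2M}P[\theta_k\text{ is hot at step }k]=\sum_{k<2M}P[U_{k+1}\text{ is hot at step }k]=o(M).$$

Suppose $|V_k|\ge\zeta N$. Apart from an event of probability $o(1)$, we then have $|G'_k|\ge\zeta N/2$. By Lemma 2, $G'_k$ contains a high site with conditional probability at least $1-e^{-s\zeta/2}-o(1)$, and in that case $\theta_k$ is high. Hence the average over $k$ of

$$P[\theta_k\notin G'_k,\ |V_k|\ge\zeta N]$$

is at most $e^{-s\zeta/2}+O(s\epsilon)+o(1)$.

If $\theta_k\in G'_k$, then it is the maximizer over $G'_k$. By Lemma 2, the conditional law of that maximizer is within $o(1)$ of uniform on $G'_k$. It is therefore within $O(\epsilon/\zeta)+o(1)$ of uniform on $V_k$. Let $N\to\infty$, then $\epsilon\to0$, and then $s\to\infty$. $\square$

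*Lemma 6:* Suppose $\lambda=\lambda(t)$ with $t<\infty$. If $k\sim M$, then $|V_k|/N\to1-\varphi(t)$ in probability.

*Proof:* Let drops fall on each site of $\Lambda$ at rate $1/(bR^d)$, and run adsorption with exclusion distance $R$. We use the usual argument that influence travels only a short distance [16].

A *chain* is a sequence of drops with increasing arrival times, all before $t$, and with consecutive distances at most $R$. The expected number of chains of $j$ drops ending within $R$ of a given site is at most $(2t)^j/j!$. If there is no such chain, the history at that site is determined by the drops within distance $jR$.

After scaling by $1/R$, the drops in such a region converge to those of the continuous process. Drops in disjoint regions are independent. By Chebyshev's inequality, and then letting $j\to\infty$, adsorption up to time $t$ accepts $(1+o(1))M$ drops and covers $(\varphi(t)+o(1))N$ sites, in probability.

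Now generate Thompson sampling from the same drops. After step $k$, wait for a drop to land in $V_k$, and call that drop *used*. Its position is uniform on $V_k$. Choose $U_{k+1}$ with law $\pi_k$ so that it equals this position with probability $1-\Delta_k$. Then draw the observed value from its conditional law. If the two positions differ, call both of them *faults*.

Fix $0<\zeta<1-\varphi(t)$. Stop at time $t$, or earlier if $k=2M$ or $|V_k|<\zeta N$. By Lemma 5, the expected number of faults is $o(M)$.

Call a drop *discrepant* if it is accepted but not used, or used but not accepted. Call a site discrepant if at some time it is covered in only one of the two processes. Each discrepant drop or site is within $R$ of a fault or of an earlier discrepant drop. Tracing backward, it is either within $jR$ of a fault or within $R$ of the end of a chain of $j$ earlier drops.

Letting $N\to\infty$ and then $j\to\infty$ shows that the expected numbers of discrepant drops and sites are $o(M)$ and $o(N)$. Hence early stopping has probability $o(1)$. At time $t$, Thompson sampling has therefore made $(1+o(1))M$ steps and covered $(\varphi(t)+o(1))N$ sites, in probability. One step changes $|V_k|$ by $O(N/M)$, so the lemma follows. $\square$

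To prove Theorem 1b), first let $\lambda=\lambda(t)$ and $r=\varphi(t)$. By Lemmas 5 and 6, there are integers $k^-\le M\le k^+$, both asymptotic to $M$, at which $E\Delta_k\to0$.

Let $k$ be either of them. In the definition of $G'_k$, let $\epsilon$ tend to zero so slowly that the bound $o(1/L)$ in (3.6) still holds. Then $|G'_k|/N\to1-r$ in probability, the conditional field on $G'_k$ satisfies (2.1), and $P[\theta_k\in G'_k]\to1$.

Thus $\xi_\Lambda=\min(\xi_O,\xi_{G'_k})$ with probability tending to one, where $O=\{U_1,\dots,U_k\}$. The inequalities (3.3) and (3.4) become equalities up to $o(1)$, so the success probability after $k$ steps tends to $r$. The success probability is monotone in the number of steps. This gives the result for $M$ steps, and also for $\lambda\ge\lambda(\infty)$. Theorem 1 is proved.

## V. Two Computations

*Proof of the Corollary:* The field on $\Lambda$ is weakly correlated because $\rho(x)\to0$. It remains to estimate $\sigma_i^2(M)$. Frequencies lie on the torus, which carries normalized Lebesgue measure.

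First let $\gamma^*<\gamma'<\gamma<1$. Put $\epsilon=(\gamma-\gamma')/5$ and $M=N^{\gamma-\epsilon}$, and let

$$H=\{\omega:\mu(B(\omega,1/n))\ge N^{-\gamma'-\epsilon}\}.$$

Then $\mu(H^c)\le\mu(D>\gamma'd)+o(1)\le\gamma'+o(1)$. A maximal $2/n$-separated subset of $H$ has at most $N^{\gamma'+\epsilon}$ points. So the neighborhood of $H$ of radius $n^{2\epsilon-1}$ has measure $O(N^{\gamma'+3\epsilon-1})$.

Convolve the indicator of this neighborhood with the product Fejér kernel of degree $\lfloor n^{1-\epsilon}\rfloor$. The result is an even trigonometric polynomial $\hat a$, with $0\le\hat a\le1$ and $\hat a\to1$ uniformly on $H$. Its coefficients satisfy $|a|^2=O(N^{\gamma'+3\epsilon-1})$.

If $i$ is farther than $n^{1-\epsilon}$ from the boundary of $\Lambda$, these coefficients can be translated to $i$ and used in (2.7). They give

$$\sigma_i^2(M)\le\int(1-\hat a)^2\,d\mu+\frac NM|a|^2\le\gamma'+o(1).$$

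The remaining sites form a negligible set. Theorem 3a) gives $p_N(N^\gamma)\to1$.

Next let $0<\gamma<\gamma'<\gamma^*$. Put $\epsilon=(\gamma'-\gamma)/2$ and $M=N^{\gamma+\epsilon}$, and let

$$H=\{\omega:\mu(B(\omega,2/n))\le N^{-\gamma'}\}.$$

Then $\liminf\mu(H)\ge\mu(D>\gamma'd)>\gamma'$. Every ball of radius $1/n$ meets $H$ in a set of $\mu$-measure at most $N^{-\gamma'}$.

Let $K'$ be the covariance matrix on $\Lambda$ of the component of the field with frequencies in $H$. For a vector $a$ supported on $\Lambda$, we have $\hat a=\hat a*V$. Here $V$ is the product de la Vallée Poussin kernel of order $n$, which satisfies $|V(\omega)|\le CN\prod_l(1+n|\omega_l|)^{-2}$. The Cauchy–Schwarz inequality gives $|\hat a|^2\le C\,|\hat a|^2*|V|$, and hence

$$a^{\mathsf T}K'a=\int_H|\hat a|^2\,d\mu\le CN^{1-\gamma'}|a|^2.$$

Revealing the other component can only reduce a conditional variance. So, for every $i$,

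$$\sigma_i^2(M)\ge\big[K'(I+MK'/N)^{-1}\big]_{ii}\ge\frac{\mu(H)}{1+CN^{-\epsilon}}\ge\gamma'.$$

Theorem 3b) gives $p_N(N^\gamma)\to0$. $\square$

Finally, we verify the two properties of $F$ stated after Theorem 1. In each case the "if" part follows by restricting a packing or a covering to a large cube. For the converses, fix $0<\epsilon<1$ and take optimal configurations in $[0,\ell]^d$.

Suppose $F(\lambda)=\lambda$. List the centers, and delete each one that is within $2-2\epsilon$ of an earlier one. Each deleted center wastes a fixed volume in overlap, so only $o(\ell^d)$ are deleted. The rest carry a packing by balls of radius $1-\epsilon$. Hence the packing density is at least $\lambda(1-\epsilon)^d$.

Suppose $F(\lambda)=1$. Among the points farther than $1+\epsilon$ from all centers, choose a maximal $2\epsilon$-separated set. Each of its points accounts for a fixed uncovered volume, so it has $o(\ell^d)$ points. Adding them as centers gives a covering by balls of radius $1+\epsilon$. Hence the covering density is at most $\lambda(1+\epsilon)^d$. Letting $\epsilon\to0$ proves both converses.
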